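\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ok}{\overline{\kappa}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\setlist[enumerate]{label=(\alph*),topsep=2pt,itemsep=1pt}

\title{Mesh-Uniform Banded Approximation of Inverses\\
and Convex Programs in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
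\maketitle

\begin{abstract}
We prove that the inverse of a banded operator on $\ell^p$, $1<p<\infty$, can be
approximated by banded nonlinear maps with an exponential rate of the same order as in
$\ell^2$. The index set may be any metric space, and the blocks may be UMD Banach
spaces. The rate is linear in the reciprocal of the condition number, which is optimal and
makes the bound uniform under mesh refinement. The result follows from a theorem on
convex programs with banded coupling that requires no constraint qualification,
smoothness, or strong convexity. Among Banach lattices, the latter theorem holds with
some uniform rate exactly for the superreflexive ones. For the least-squares
Moore--Penrose inverse in $\ell^p$, $p\neq2$, exponential accuracy is impossible, and we
determine the exact algebraic rate. The proofs replace polynomial approximation by
martingale transforms. We apply the results to continuous-time control of networks with
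hard state and input constraints.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the equation $Ax=y$ for a block operator $A=(A_{ij})_{i,j\in V}$ between
$\ell^p$-sums of Banach spaces, where $(V,d)$ is a metric space and $1<p<\infty$. We
assume that
\begin{gather}
A_{ij}=0\quad\text{whenever } d(i,j)>\ok, \label{eqn:band}\\
a\,\dist(x,\ker A)\le\|Ax\|\le b\,\|x\|\quad\text{for all }x, \label{eqn:cond}
\end{gather}
with $\ok>0$ and $0<a\le b$. For matrices in the Euclidean norm, \eqref{eqn:cond} says
that the nonzero singular values lie in $[a,b]$. We ask how accurately the equation can
be solved if the block $x_i$ may depend only on the data within distance $\kappa$ of $i$.
A map with this property is called \emph{$\kappa$-banded}. The relevant parameter is
\begin{equation}\label{eqn:omega}
\omega:=\frac{a\,\kappa}{b\,\ok}.
\end{equation}

In the Euclidean case, Shin, Tan, and Anitescu \cite{STA} approximate the Moore--Penrose
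inverse by a $\kappa$-banded matrix with error $O(a^{-1}e^{-\omega})$ when $b\ge 2a$.
Their bound has two valuable features. It involves neither the size nor the geometry of
$V$. It also survives the refinement of a mesh of width $h$ for a first-order
differential operator, because $\ok=h$ and $b=O(1/h)$ keep $b\ok$ bounded. They propose
an extension to a suitable class of Banach spaces as future work.

Our main theorem gives such an extension and keeps both features. If the blocks have the
unconditional martingale difference (UMD) property and $A$ is invertible, then for every
$\kappa$ there is a $\kappa$-banded map $G$ with
\begin{equation}\label{eqn:intro}
\|A^{-1}y-G(y)\|\le\frac{8}{a}\,\exp\Big(-\frac{\omega}{16\beta}\Big)\|y\|
\quad\text{for all }y.
\end{equation}
Here $\beta$ is a product of two UMD constants. For scalar or $L^p$ blocks, it equals
$\max(p-1,\frac1{p-1})^2$. A corresponding bound holds when $A$ has a kernel and a
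cokernel. The map $G$ is in general nonlinear. Our results concern the information that
$G$ needs, and we make no claim about the cost of evaluating it.

Earlier methods do not reach this statement. The bounds in \cite{DMS,BL,SAZ,STA} rest on
polynomial approximation of $1/x$ and the spectral theorem. Outside Hilbert space,
$A^*A$ is not even defined on the relevant space. \v{S}pakula and Zhang \cite{SZ} obtain
banded approximations of inverses on $\ell^p$, but for $1<p<\infty$ they need Yu's
Property~A, which excludes expanders. Off-diagonal decay of $A^{-1}$ is no substitute:
on expanders, decay of all off-diagonal blocks does not imply approximability by banded
operators, even for $p=2$ \cite{Oz}. Finally, first-order methods in $\ell^p$ lead to a
superlinear power of $b/a$, and the resulting bounds degenerate under mesh refinement.

Our proof makes the data random. Each node takes the conditional expectation of its block
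of the exact solution, given the data in a ball around it, and averages over $N$ radii.
Neighboring nodes have interlacing filtrations, so a banded operator is tridiagonal with
respect to the resulting martingale differences. The residual is then $1/N$ times an
expression in martingale transforms, which the UMD property bounds. A minimax argument
removes the randomness. Since conditional expectations respect convexity, the argument
also applies to convex programs with inequality constraints.

\paragraph{Contributions.}
First, we prove \eqref{eqn:intro} and its rank-deficient versions
(Theorem~\ref{thm:main} and Corollary~\ref{cor:mp}). Second, we show that convex programs
with banded coupling have banded approximate solutions with residual $O(b\ok/\kappa)$ in
$\ell^p$, without regularity conditions (Theorem~\ref{thm:convex}). Third, we show that
a geometric condition on the blocks is necessary for this, and we identify the condition
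for Banach lattices (Theorem~\ref{thm:class}). Fourth, we find the optimal order of
banded approximation for the minimum-norm least-squares solution in $\ell^p$
(Theorem~\ref{thm:ls}).

\paragraph{Organization.}
Section~\ref{sec:main} contains the first three contributions and compares them with
earlier work. Section~\ref{sec:saddle} treats least-squares solutions through their
saddle point systems. Section~\ref{sec:control} gives the application to optimal control,
and Section~\ref{sec:concl} lists open questions.

\section{Main Results}\label{sec:main}

We first define banded maps and the class of spaces. We then state two theorems and
derive them from a martingale lemma and a minimax lemma.

\subsection{Banded Maps Indexed by Metric Spaces}

Throughout, $1<p<\infty$ and $q:=p/(p-1)$. In this section, the metric space $(V,d)$ may
be infinite. Given real Banach spaces $X_i,Y_i$ for $i\in V$, we let $\cX$ and $\cY$ be
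their $\ell^p$-sums, so that $\|x\|^p=\sum_i\|x_i\|^p$. A bounded linear operator
$A:\cX\to\cY$ is $\ok$-banded if \eqref{eqn:band} holds. A matrix whose rows and columns
are partitioned among the nodes is the special case in which each block is a
finite-dimensional $\ell^p$ space.

\begin{definition}\label{def:banded}
Let $\Theta\subseteq\prod_{i\in V}\Theta_i$, where the $\Theta_i$ are arbitrary sets. A
map $G:\Theta\to\cX$ is \emph{$\kappa$-banded} if $G(\theta)_i=G(\theta')_i$ whenever
$\theta_j=\theta'_j$ for all $j$ with $d(i,j)\le\kappa$.
\end{definition}

For bounded linear operators, the two notions agree. Linear combinations of
$\kappa$-banded maps are $\kappa$-banded. By the triangle inequality, bandwidths add under
composition.

The UMD constant $\beta_p(X)\in[1,\infty]$ of a Banach space $X$ is the least constant
such that
\[
\Big\|\sum_k\varepsilon_kd_k\Big\|_{L^p(X)}\le\beta_p(X)\Big\|\sum_kd_k\Big\|_{L^p(X)}
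\]
for all finite $X$-valued martingale difference sequences $(d_k)$ and all signs
$\varepsilon_k$. We use the following facts; see \cite{Bu} and \cite[Chapter~4]{HNVW}. If
$X$ is $\R$, an $L^p$ space, or a Hilbert space, then $\beta_p(X)=\max(p,q)-1$. The
constant is finite for all reflexive Lebesgue and Sobolev spaces. If it is finite, then
$X$ is reflexive.

\begin{assumption}\label{ass:umd}
The constant $\beta:=\sup_i\beta_p(X_i)\cdot\sup_i\beta_p(Y_i)$ is finite.
\end{assumption}

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:umd} hold, and let $A:\cX\to\cY$ satisfy \eqref{eqn:band} and
\eqref{eqn:cond}. There is a map $S:\ran A\to\cX$ with $AS(y)=y$ and
$\|S(y)\|\le4\|y\|/a$ that has the following property. For every $\kappa\ge0$, some
$\kappa$-banded map $G:\ran A\to\cX$ satisfies
\[
\|S(y)-G(y)\|\le\frac8a\exp\Big(-\frac{\omega}{16\beta}\Big)\|y\|
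\quad\text{for all }y\in\ran A.
\]
In particular, \eqref{eqn:intro} holds if $A$ is invertible.
\end{theorem}

We deduce this from a theorem on the family of convex programs
\begin{equation}\label{eqn:program}
\min_{x\in\cX}\ f_\theta(x):=\sum_{i\in V}f_{\theta,i}(x_i)
\quad\text{s.t.}\quad A_\theta x=y_\theta,\qquad\theta\in\Theta .
\end{equation}

\begin{assumption}\label{ass:program}
The following hold for all $\theta\in\Theta$ and $i\in V$.
\begin{enumerate}
\item $A_\theta$ is $\ok$-banded, $\|A_\theta\|\le b$, and the $i$th block row of
$A_\theta$ depends only on $\theta_i$.
\item The $i$th block of $y_\theta$ and the function $f_{\theta,i}:X_i\to[0,\infty]$
depend only on $\theta_i$. This function is convex and lower semicontinuous.
\item Problem \eqref{eqn:program} has a feasible point of finite cost, and
$f_\theta(x)+\|A_\theta x\|\to\infty$ as $\|x\|\to\infty$.
\end{enumerate}
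\end{assumption}

\begin{theorem}\label{thm:convex}
Let Assumptions~\ref{ass:umd} and~\ref{ass:program} hold. For every integer $N\ge1$ and
every $\lambda>0$, there is a $2N\ok$-banded map $G:\Theta\to\cX$ such that
\begin{equation}\label{eqn:convex}
f_\theta(G(\theta))+\lambda\|A_\theta G(\theta)-y_\theta\|^p
\le f_\theta(x)+\lambda\Big(\frac{\beta b}{N}\Big)^p\|x\|^p
\end{equation}
for all $\theta\in\Theta$ and all $x$ with $A_\theta x=y_\theta$.
\end{theorem}

Inequality constraints enter through infinite values of $f_{\theta,i}$, and $G$ satisfies
them exactly. For example, suppose that each $f_{\theta,i}$ is the indicator function of a
bounded closed convex set. Then every block of $G(\theta)$ lies in its set, and
$\|A_\theta G(\theta)-y_\theta\|\le\beta b\|x\|/N$ for every feasible $x$. No lower bound
on $A_\theta$ is needed.

The proofs use two lemmas, for which we introduce some notation. A \emph{prior} is a
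probability measure $\mu$ on a finite subset $\Theta'\subseteq\Theta$ that gives each point
positive mass. We regard maps $x:\Theta'\to\cX$ as random vectors, with norm
$\|x\|_\mu:=(\E\|x\|^p)^{1/p}$, and we write $Ax$ for $\theta\mapsto A_\theta x(\theta)$.
For an integer $r\ge0$, let $\cF_{i,r}$ be the $\sigma$-algebra generated by the $\theta_j$
with $d(i,j)\le r\ok$. Define
\[
(P_rx)_i:=\E[x_i\mid\cF_{i,r}],\qquad i\in V.
\]
We use the same symbol for $\cY$-valued vectors. Since
$\|x\|_\mu^p=\sum_i\E\|x_i\|^p$, each $P_r$ is a contraction. Moreover,
$P_rP_t=P_{\min(r,t)}$, and the range $\cE_r$ of $P_r$ consists of the $r\ok$-banded maps
on $\Theta'$. We set
\[
Q_{r,N}:=\frac1N\sum_{k=1}^NP_{r+2k},\qquad
Q'_{r,N}:=\frac1N\sum_{k=1}^NP_{r+2k-1}.
\]
Both are contractions that fix $\cE_r$ pointwise and map into $\cE_{r+2N}$.

\begin{lemma}\label{lem:mart}
Under Assumptions~\ref{ass:umd} and~\ref{ass:program}(a), for every prior, every random
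vector $x$, and all $r\ge0$ and $N\ge1$,
\[
\|AQ_{r,N}x-Q'_{r,N}Ax\|_\mu\le\frac{\beta b}{N}\,\dist(x,\cE_r).
\]
\end{lemma}

\begin{proof}
If $d(i,j)\le\ok$, then $\cF_{j,t}\subseteq\cF_{i,t+1}$ and
$\cF_{i,t}\subseteq\cF_{j,t+1}$. Also, $A_{ij}$ is $\cF_{i,0}$-measurable. The first
inclusion shows that $(AP_tx)_i$ is $\cF_{i,t+1}$-measurable. The second inclusion and the
tower property give
\[
(P_tAP_{t+1}x)_i=\sum_jA_{ij}\,\E[x_j\mid\cF_{i,t}]=(P_tAx)_i.
\]
Thus, for all $t\ge0$,
\begin{equation}\label{eqn:tri}
P_{t+1}AP_t=AP_t,\qquad P_tAP_{t+1}=P_tA.
\end{equation}

For $t=r+2k$, put $D_k:=P_t-P_{t-2}$ and $D'_k:=P_{t+1}-P_{t-1}$. By \eqref{eqn:tri}, we
have $AP_t-P_{t-1}A=D'_kAP_t$ and $D'_kAP_{t-2}=D'_kP_{t-1}AP_{t-2}=0$. Therefore
\begin{equation}\label{eqn:diag}
AP_{r+2k}-P_{r+2k-1}A=D'_kAD_k .
\end{equation}
For $\varepsilon\in\{\pm1\}^N$, let $T_\varepsilon:=\sum_k\varepsilon_kD_k$ and
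$T'_\varepsilon:=\sum_k\varepsilon_kD'_k$. Averaging over signs removes cross terms, so
\begin{equation}\label{eqn:signs}
N(AQ_{r,N}-Q'_{r,N}A)=\sum_{k=1}^ND'_kAD_k
=2^{-N}\sum_\varepsilon T'_\varepsilon AT_\varepsilon .
\end{equation}

For each $i$, the sequence $(P_rx)_i,(D_1x)_i,\dots,(D_Nx)_i$ is a martingale difference
sequence with sum $(P_{r+2N}x)_i$. We apply the UMD inequality in $X_i$ and sum the $p$th
powers over $i$. This gives
$\|T_\varepsilon x\pm P_rx\|_\mu\le\sup_i\beta_p(X_i)\|x\|_\mu$ for both signs, and hence
$\|T_\varepsilon\|\le\sup_i\beta_p(X_i)$. Likewise,
$\|T'_\varepsilon\|\le\sup_i\beta_p(Y_i)$. The operator in \eqref{eqn:signs} therefore has
norm at most $\beta b$. It vanishes on $\cE_r$, because each $D_k$ does.
\end{proof}

The next lemma turns a bound for each prior into a single map that works for all data.

\begin{lemma}\label{lem:minimax}
Let $\cX$ be reflexive. For $\theta\in\Theta$, let $\Phi_\theta:\cX\to(-\infty,\infty]$
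be convex and lower semicontinuous, with bounded sublevel sets. Suppose that for every
prior, some $\kappa$-banded map $g$ on its support satisfies
$\E\,\Phi_\theta(g(\theta))\le0$. Then some $\kappa$-banded map $G:\Theta\to\cX$ satisfies
$\Phi_\theta(G(\theta))\le0$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The sublevel sets of $\Phi_\theta$ are weakly compact, so $\Phi_\theta$ is bounded below.
Fix a nonempty finite set $\Theta'\subseteq\Theta$. Let $U$ be the set of
$t\in\R^{\Theta'}$ for which some $\kappa$-banded $g:\Theta'\to\cX$ satisfies
$\Phi_\theta(g(\theta))\le t_\theta$ for all $\theta\in\Theta'$. This set is nonempty,
convex, bounded below, and stable under increasing any coordinate. It is closed by weak
compactness.

Suppose that $0\notin U$. Separation gives $\mu\in\R^{\Theta'}$ with
$\inf_{t\in U}\mu^\top t>0$, and necessarily $\mu\ge0$. As $U$ is bounded below, the
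infimum stays positive when a small positive constant is added to every entry of $\mu$.
After normalization, $\mu$ is a prior that contradicts the hypothesis. Hence $0\in U$.

The product of the nonempty sets $\{\Phi_\theta\le0\}$ over $\theta\in\Theta$ is compact
in the product of the weak topologies. On this product, being $\kappa$-banded is a family
of closed conditions, each involving two values of $\theta$. We have shown that any
finitely many of these conditions can be met. By compactness, all of them can.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $\delta:=\beta b/N$. Since $\cX$ is reflexive, the function
$f_\theta(x)+\lambda\delta^p\|x\|^p$ attains a finite minimum $m_\theta$ on
$\{A_\theta x=y_\theta\}$, at some point $x(\theta)$. Put
\[
\Phi_\theta(z):=f_\theta(z)+\lambda\|A_\theta z-y_\theta\|^p-m_\theta .
\]
By Assumption~\ref{ass:program}, this function is convex and lower semicontinuous, with
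bounded sublevel sets.

Given a prior, let $g:=Q_{0,N}x\in\cE_{2N}$. The function $f_{\theta,i}$ is the same at
all points of an atom of $\cF_{i,t}$. Jensen's inequality therefore gives
$\E f_\theta(P_tx)\le\E f_\theta(x)$ for each $t$, and convexity gives
$\E f_\theta(g)\le\E f_\theta(x)$. Since $Ax=y\in\cE_0$, we have $Q'_{0,N}Ax=y$, and
Lemma~\ref{lem:mart} yields $\|Ag-y\|_\mu\le\delta\|x\|_\mu$. Thus
$\E\,\Phi_\theta(g(\theta))\le0$, and Lemma~\ref{lem:minimax} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:convex} with $\Theta=\ran A$, $\theta=y$, $f_\theta(x)=\|x\|^p$,
$N=\lceil4\beta b/a\rceil$, and $\lambda=(N/(\beta b))^p$. By \eqref{eqn:cond}, the
infimum of the right side of \eqref{eqn:convex} is at most $2\|y\|^p/a^p$. We obtain a
$2N\ok$-banded map $G_1$ with
\[
\|G_1(y)\|\le\frac2a\|y\|,\qquad
\|y-AG_1(y)\|\le\frac{2\beta b}{Na}\|y\|\le\frac12\|y\| .
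\]
The map $R(y):=y-AG_1(y)$ sends $\ran A$ into itself and is $(2N+1)\ok$-banded. Define
$S(y):=\sum_{k\ge0}G_1(R^k(y))$. The $k$th term has norm at most $2^{1-k}\|y\|/a$, and the
series for $AS(y)$ telescopes to $y$.

Let $G$ be the sum of the first $m:=\lfloor\omega/(11\beta)\rfloor$ terms. It is
$m(2N+1)\ok$-banded, and $m(2N+1)\ok\le\kappa$ because $2N+1\le11\beta b/a$. The remaining
terms have total norm at most
$4\cdot2^{-m}\|y\|/a\le8\cdot2^{-\omega/(11\beta)}\|y\|/a$. Finally, $11/\log2<16$.
\end{proof}

Theorem~\ref{thm:main} also covers the ordinary Moore--Penrose inverse $A^+$, with the
error measured in $\ell^p$.

\begin{corollary}\label{cor:mp}
Let $A\neq0$ be a $\ok$-banded matrix. Suppose that, as operators on $\ell^p$,
\[
\|A\|,\|A^\top\|\le b,\qquad \|A^+\|,\|(A^+)^\top\|\le1/a,\qquad
\|AA^+\|,\|A^+A\|\le M.
\]
For every $\kappa\ge0$, some $\kappa$-banded map $G$ satisfies
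\[
\|A^+y-G(y)\|\le\frac{96M}{a}\exp\Big(-\frac{\omega}{384M\beta}\Big)\|y\|
\quad\text{for all }y,
\]
where $\beta=(\max(p,q)-1)^2$.
\end{corollary}

\begin{proof}
Note that $M\ge1$ and $a\le b$. The operator
$H(x,w,u):=(Ax+aw,\ A^\top w,\ A^\top u-ax)$ is $\ok$-banded and has norm at most $2b$.
If $H(x,w,u)=(y_1,y_2,y_3)$, the Penrose identities give
\begin{align*}
w&=(A^+)^\top y_2+a^{-1}(I-AA^+)y_1,\\
x&=A^+y_1-aA^+(A^+)^\top y_2-a^{-1}(I-A^+A)y_3,\\
AA^+u&=(A^+)^\top(y_3+ax).
\end{align*}
When $\|(y_1,y_2,y_3)\|\le1$, these vectors have norms at most $3M/a$, $4M/a$, and
$5M/a$. Since $(0,0,u-AA^+u)\in\ker H$, condition \eqref{eqn:cond} holds for $H$ with
constants $a/(12M)$ and $2b$. Each $(y,0,0)$ lies in $\ran H$: take $x=A^+y$,
$w=(y-Ax)/a$, and $u=a(A^+)^\top x$. By the second identity, every preimage of $(y,0,0)$
has $x=A^+y$. Apply Theorem~\ref{thm:main} to $H$ and keep the first component.
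\end{proof}

\subsection{The Class of Admissible Spaces}

We call a Banach space $X$ \emph{admissible} (for the fixed exponent $p$) if there is a
sequence $\epsilon_N\to0$ with the following property. Whenever all $X_i$ and $Y_i$ are
finite $\ell^p$-sums of copies of $X$ and Assumption~\ref{ass:program} holds, the
conclusion of Theorem~\ref{thm:convex} holds with $\epsilon_N$ in place of $\beta/N$.

Recall that $X$ is \emph{superreflexive} if it has an equivalent uniformly convex norm. It
\emph{contains $\ell^1_n$ uniformly} if, for every $n$, there are $u_1,\dots,u_n\in X$ with
\begin{equation}\label{eqn:l1}
\tfrac12\sum_k|c_k|\le\Big\|\sum_kc_ku_k\Big\|\le\sum_k|c_k|\quad\text{for all }c\in\R^n.
\end{equation}

\begin{theorem}\label{thm:class}
Let $X$ be a Banach space.
\begin{enumerate}
\item If $X$ is superreflexive, it is admissible with $\epsilon_N=CN^{-\sigma}$ for some
$C,\sigma>0$.
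\item If $X$ contains $\ell^1_n$ uniformly, it is not admissible.
\item A Banach lattice is admissible if and only if it is superreflexive.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Pisier's theorem \cite{Pi}, there are $s\in(1,p]$ and $C$ such that
\[
\Big\|\sum_kd_k\Big\|_{L^p(X)}\le C\Big(\sum_k\|d_k\|^s_{L^p(X)}\Big)^{1/s}
\]
for all finite $X$-valued martingale difference sequences. Take $d_k:=D'_kAD_kx$, as in
Lemma~\ref{lem:mart}. Each $X$-valued coordinate of $(d_k)$ is a martingale difference
sequence, and $\|d_k\|_\mu\le2b\|x\|_\mu$ by \eqref{eqn:diag}. We apply the inequality to
each coordinate and then use Minkowski's inequality, which is valid as $s\le p$. This gives
\[
\|AQ_{0,N}x-Q'_{0,N}Ax\|_\mu\le2CN^{1/s-1}b\,\|x\|_\mu .
\]
The proof of Theorem~\ref{thm:convex} needs only this bound and reflexivity.

(b) There are constants $\Delta,C_0$ and arbitrarily large $\Delta$-regular graphs in which
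each vertex set $W$ has at least $|W|\,|V\setminus W|/(C_0|V|)$ outgoing edges \cite{HLW}.
Integrating over level sets and summing over coordinates, we obtain
\begin{equation}\label{eqn:poincare}
\frac1{|V|}\sum_{i,j}\|g_i-g_j\|_1\le C_0\sum_{i\sim j}\|g_i-g_j\|_1
\end{equation}
for all vectors $g_i\in\ell^1$. Both sums run over ordered pairs. Fix $N$, and choose such
a graph so large that at least half of all pairs are at graph distance greater than $2N$.

Let $\Theta:=\{\pm1\}^V$, and choose $(u_\xi)_{\xi\in\Theta}$ as in \eqref{eqn:l1}. Let
$f_{\theta,i}$ be the indicator function of the convex hull of
$\{u_\xi:\xi_i=\theta_i\}$. Put $(Ax)_i:=(x_i-x_j)_{j\sim i}$ and $y:=0$, so that $\ok=1$
and $b=2\Delta^{1/p}$. The vector with all blocks equal to $u_\theta$ is feasible and has
norm at most $|V|^{1/p}$. If $X$ is admissible, there is therefore a $2N$-banded map $G$
with
\begin{equation}\label{eqn:contra}
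f_\theta(G(\theta))=0,\qquad\|AG(\theta)\|\le2\epsilon_N(\Delta|V|)^{1/p}
\quad\text{for all }\theta.
\end{equation}
Write $G(\theta)_i=\sum_\xi g_i(\xi)u_\xi$, where $g_i$ is a probability vector supported
on $\{\xi_i=\theta_i\}$. Then
\[
\|g_i-g_j\|_1\ge\theta_i\sum_\xi\xi_i\big(g_i(\xi)-g_j(\xi)\big)
=1-\theta_i\sum_\xi\xi_i\,g_j(\xi).
\]
Let $\theta$ be uniformly distributed. If $d(i,j)>2N$, then $g_j$ is independent of
$\theta_i$, so the right side has mean $1$. By \eqref{eqn:poincare} and \eqref{eqn:l1},
some $\theta$ satisfies $\sum_{i\sim j}\|G(\theta)_i-G(\theta)_j\|\ge|V|/(4C_0)$. By
H\"older's inequality and \eqref{eqn:contra}, this sum is at most $2\epsilon_N\Delta|V|$.
Hence $\epsilon_N\ge1/(8C_0\Delta)$ for all $N$, a contradiction.

(c) A Banach lattice that does not contain $\ell^1_n$ uniformly is superreflexive
\cite[Section~1.f]{LT}. The claim follows from (a) and (b).
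\end{proof}

\subsection{Comparison with Existing Results}

The exponent in Theorem~\ref{thm:main} is optimal up to a factor depending on $\beta$. On
$V=\mathbb Z$, take $(Ax)_i=\frac{b+a}2x_i-\frac{b-a}2x_{i-1}$, which satisfies
\eqref{eqn:cond} for every $p$. For integer $\kappa$, a $\kappa$-banded map cannot
distinguish the unit vectors $\pm e_0$ at node $\kappa+1$. Its error for one of them is at
least $\frac2{b+a}\big(\frac{b-a}{b+a}\big)^{\kappa+1}$. For Euclidean norms, the bound in
\cite{STA} has better numerical constants than ours, and its approximant is an explicit
matrix.

The approximants of \cite[Corollary~6.5]{SZ} are linear and allow arbitrary Banach blocks.
That result is qualitative, and for $1<p<\infty$ it requires bounded geometry and
Property~A. Theorem~\ref{thm:main} places no condition on $V$.

For $p=2$ and Hilbert blocks, a bound of the form \eqref{eqn:convex} follows from the
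accelerated proximal gradient method \cite{BT}, so we claim no novelty in that case. For
$p>2$, accelerated methods applied to $\|Ax-y\|^2$ guarantee a residual of order
$bN^{-1/2-1/p}\|x\|$ after $N$ steps \cite{AGJ}. The underlying rate is optimal for
black-box smooth minimization over high-dimensional $\ell^p$ balls \cite{GN}. With this
guarantee, halving the residual takes about $(b/a)^{2p/(p+2)}$ steps. When $\ok=h$ and $b$
is of order $1/h$, these steps span a distance of order $h^{-(p-2)/(p+2)}$, which diverges.
Theorem~\ref{thm:convex} gives the order $1/N$ for every $p$. Earlier locality bounds for
network optimization, such as \cite{RT,SAZ}, are Euclidean and assume second-order
regularity.

Several ingredients of our proof have precedents. Martingales of conditional expectations
are used to prove agreement among communicating agents in \cite{BV,Aa}.
Lemma~\ref{lem:minimax} is a convex form of Yao's principle \cite{Yao}, and a separation
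argument for local algorithms appears in \cite{Cs}. Expectations are used to make local
algorithms for linear programs deterministic in \cite{Ba}. Averaging over signs to extract
a block diagonal is classical. To our knowledge, the identity \eqref{eqn:diag} and its
combination with the UMD property are new.

\section{Saddle Point Systems and Least-Squares Solutions}\label{sec:saddle}

In this section, $A$ is a real matrix and $p\neq2$. Among the minimizers of $\|Ax-y\|_p$,
exactly one has least $\ell^p$ norm. We denote it by $A^\dagger_p(y)$. This is the metric
generalized inverse \cite{NV}; the same definition with $p=2$ gives $A^+$. Set
\[
p_-:=\min(p,2),\qquad p_+:=\max(p,2),\qquad
\alpha_p:=\frac{p_-}{|p-2|},\qquad\gamma_p:=\frac{p_-}{p_+}\,\alpha_p .
\]
The letters $C$ and $c$ denote positive constants that may change from line to line. They
depend only on $p$, unless stated otherwise.

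\begin{theorem}\label{thm:ls}
Let $A$ satisfy \eqref{eqn:band} and \eqref{eqn:cond} in the $\ell^p$ norms.
\begin{enumerate}
\item For every $\kappa>0$, some $\kappa$-banded map $G$ satisfies
\[
\|A_p^\dagger(y)-G(y)\|_p\le\frac Ca\,\omega^{-\gamma_p}\|y\|_p\quad\text{for all }y.
\]
If $A$ has full row rank or full column rank, $\gamma_p$ can be replaced by $\alpha_p$.
\item In each of these three cases, the exponent is optimal. This remains so if $V$ is a
path, $\ok=1$, $a=1/6$, and $b=14$.
\end{enumerate}
\end{theorem}

Thus a consistent system always has an exponentially local solution, by
Theorem~\ref{thm:main}, while its solution of least norm may be only algebraically local.
The bound depends on $\kappa$ through $\omega$, so it is again mesh-uniform.

\subsection{Upper Bounds}

Let $J_p(t):=|t|^{p-1}\operatorname{sign}t$, applied entrywise. Its inverse is $J_q$. Both
minimizations in the definition of $A^\dagger_p$ lead to saddle point systems of the form
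\begin{equation}\label{eqn:kkt}
J_p(x)-A^\top u=g,\qquad Ax=v .
\end{equation}
We fix a prior and write $\langle x,s\rangle:=\E[x^\top s]$. Primal vectors, such as $x$
and $v$, are measured in $L^p(\mu;\ell^p)$. Dual vectors, such as $u$ and $g$, are measured
in $L^q(\mu;\ell^q)$. Both norms are written $\|\cdot\|_\mu$.

We use two standard facts. First, $A^\top$ satisfies \eqref{eqn:cond} in the $\ell^q$
norms with the same constants \cite[Theorem~IV.5.13]{Ka}. Second,
\begin{equation}\label{eqn:mono}
\langle x-x',J_p(x)-J_p(x')\rangle\ge c\,\|x-x'\|_\mu^{p_+}
\quad\text{if }\|x\|_\mu,\|x'\|_\mu\le1 .
\end{equation}
This follows from the scalar inequality
$(t-t')(J_p(t)-J_p(t'))\ge c|t-t'|^2(|t|+|t'|)^{p-2}$, together with H\"older's inequality
when $p<2$.

\begin{lemma}\label{lem:kkt}
Let $a=1$. Let $x,u,v,g$ be random vectors satisfying \eqref{eqn:kkt}, with $g\in\cE_0$
and $\|x\|_\mu,\|g\|_\mu\le1$. Put
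\[
\epsilon_r:=\dist(x,\cE_r),\qquad
\rho_r:=\min_{\tilde u\in\cE_r}\|A^\top(u-\tilde u)\|_\mu .
\]
\begin{enumerate}
\item If $v\in\cE_0$, then $\epsilon_r\le C(b/r)^{\alpha_p}$ and
$\rho_r\le C(b/r)^{\alpha_q}$ for all $r\ge1$.
\item If $\dist(v,\cE_r)\le L(b/r)^{\alpha_p}$ for all $r\ge1$, then
$\epsilon_r\le C(b/r)^{\gamma_p}$ for all $r\ge1$, with $C$ depending on $p$ and $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (a), put $L:=0$. Let $s:=J_p(x)$, so that $\|s\|_\mu\le1$. The sequences
$\epsilon_r\le1$ and $\rho_r\le2$ are nonincreasing. Fix an integer $r\ge b$, and write
$\tau:=b/r\le1$.

\emph{Step 1: an energy estimate.}
Define $\Gamma_t:=\langle x-P_tx,s\rangle=\langle x,s-P_ts\rangle$. Since $J_p(P_tx)$ and
$J_q(P_ts)$ belong to $\cE_t$, inequality \eqref{eqn:mono} for $p$ and for $q$ gives
\begin{equation}\label{eqn:energy}
\|x-P_tx\|_\mu^{p_+}+\|s-P_ts\|_\mu^{q_+}\le C\,\Gamma_t .
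\end{equation}
Let $z:=A(x-Q_{r,r}x)$. As $s=A^\top u+g$ and $g\in\cE_0$, the average of $\Gamma_t$ over
$t=r+2,r+4,\dots,3r$ equals $\langle z,u\rangle$. We write
$z=(v-Q'_{r,r}v)+(Q'_{r,r}Ax-AQ_{r,r}x)$ and apply Lemma~\ref{lem:mart} to get
\[
\|z\|_\mu\le2L\tau^{\alpha_p}+\beta\tau\epsilon_r .
\]
By \eqref{eqn:tri}, $P_rz=P_rAP_{r+1}(x-Q_{r,r}x)=0$. By \eqref{eqn:cond}, $z=A\xi$ for
some $\xi$ with $\|\xi\|_\mu\le\|z\|_\mu$. If $\tilde u\in\cE_r$ attains $\rho_r$, then
\[
\langle z,u\rangle=\langle z,u-\tilde u\rangle
=\langle\xi,A^\top(u-\tilde u)\rangle\le\|z\|_\mu\,\rho_r .
\]
Applying \eqref{eqn:energy} with a value of $t\le3r$ for which $\Gamma_t$ is at most the
average, we find
\begin{equation}\label{eqn:step1}
\epsilon_{3r}^{p_+}+\dist(s,\cE_{3r})^{q_+}
\le C\,(L\tau^{\alpha_p}+\tau\epsilon_r)\,\rho_r .
\end{equation}

\emph{Step 2: the multiplier.}
Let $h:=A^\top(u-\tilde u)$. We can write $h=A^\top w$ with $\|w\|_\mu\le\rho_r$. Also,
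$h-s=-g-A^\top\tilde u\in\cE_{3r}$. Since $\tilde u+Q_{3r,r}w\in\cE_{5r}$,
Lemma~\ref{lem:mart} for $A^\top$ gives
\begin{equation}\label{eqn:step2}
\rho_{5r}\le\|h-Q'_{3r,r}h\|_\mu+\|Q'_{3r,r}A^\top w-A^\top Q_{3r,r}w\|_\mu
\le2\dist(s,\cE_{3r})+\beta\tau\rho_r .
\end{equation}

\emph{Step 3: iteration.}
Let $Z_r:=\max(\epsilon_r^{p_+},\rho_r^{q_+})\le C$ and $\sigma:=1/p_++1/q_+$. Since
$1/q_+=1-1/p_-$, we have $\sigma<1$ and $1/(1-\sigma)=\alpha_pp_+$. By symmetry, this
number also equals $\alpha_qq_+$. Combining \eqref{eqn:step1}, \eqref{eqn:step2}, and the
bound $\tau^{q_+}Z_r\le C\tau Z_r^\sigma$, we obtain
\[
Z_{5r}\le C\big(\tau Z_r^\sigma+L\tau^{\alpha_p}Z_r^{1/q_+}\big).
\]
Let $\nu:=\alpha_pp_+$ in case (a) and $\nu:=\alpha_pp_-$ in case (b). In both cases,
$1+\nu\sigma\ge\nu$. In case (b), also $\alpha_p+\nu/q_+=\nu$. Hence
$W_r:=(r/b)^\nu Z_r$ satisfies
\[
W_{5r}\le C\big(W_r^\sigma+LW_r^{1/q_+}\big).
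\]
Both exponents are less than $1$, and $W_{\lceil b\rceil}\le C$. Thus $W_r$ is bounded
along $r=5^k\lceil b\rceil$ by a constant depending only on $p$ and $L$. Since $Z_r$ is
bounded and nonincreasing, $Z_r\le C(b/r)^\nu$ for all $r\ge1$. Taking roots proves both
claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}(a)]
By scaling $A$, we may assume that $a=1$. Let $x:=A_p^\dagger(y)$ and $w:=y-Ax$. Then
$\|w\|_p\le\|y\|_p$ and $\|x\|_p\le\|Ax\|_p\le2\|y\|_p$. If $\omega\le1$, the map $G=0$
suffices, so assume that $\omega>1$.

Fix a prior on $y$. By homogeneity, we may assume that $\|y\|_\mu=1/2$. The optimality of
the residual means that $\zeta:=J_p(w)$ satisfies
\[
J_q(\zeta)-A(-x)=y,\qquad A^\top\zeta=0 .
\]
This is \eqref{eqn:kkt} for $A^\top$ and the exponent $q$, with multiplier $-x$. The
second bound in Lemma~\ref{lem:kkt}(a) gives
\begin{equation}\label{eqn:stage1}
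\min_{\tilde x\in\cE_r}\|A(x-\tilde x)\|_\mu\le C(b/r)^{\alpha_p},\qquad r\ge1.
\end{equation}
If $A$ has full column rank, it follows that $\dist(x,\cE_r)\le C(b/r)^{\alpha_p}$.

Since $x$ has least norm in $x+\ker A$, we have $J_p(x)\in\ran A^\top$. Thus
\eqref{eqn:kkt} holds with $g=0$ and $v=Ax$. If $A$ has full row rank, then
$v=y\in\cE_0$, and Lemma~\ref{lem:kkt}(a) gives the same bound on $\dist(x,\cE_r)$. In
general, \eqref{eqn:stage1}, the inclusion $A\cE_r\subseteq\cE_{r+1}$, and $\|v\|_\mu\le1$
verify the hypothesis of Lemma~\ref{lem:kkt}(b) with $L=C$. This gives
$\dist(x,\cE_r)\le C(b/r)^{\gamma_p}$.

Take $r:=\lfloor\kappa/\ok\rfloor$, so that $b/r\le2/\omega$, and let $\gamma$ be the
exponent for the case at hand. We have shown that
$\dist(x,\cE_r)\le C\omega^{-\gamma}\|y\|_\mu$ for every prior. Now apply
Lemma~\ref{lem:minimax} to
$\Phi_y(z):=\|z-A_p^\dagger(y)\|_p^p-(C\omega^{-\gamma}\|y\|_p)^p$.
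\end{proof}

\subsection{Lower Bounds}

The examples combine a stiff coupling between neighbors with a soft restoring term. A
small load then moves the whole path.

\begin{proof}[Proof of Theorem~\ref{thm:ls}(b)]
Let $\kappa\ge1$ be an integer, $n:=2\kappa$, and $V:=\{1,\dots,2n\}$. In each case, we
construct two right-hand sides of norm at most $C\kappa^{1/p}$ that agree at all nodes
$i>n$. A $\kappa$-banded map gives them the same output at the $\kappa$ nodes $i>3\kappa$.
If the two solutions differ by at least $\delta'$ at each of these nodes, then the error is
at least $c\,\delta'\|y\|_p$ for one of the two right-hand sides $y$. It suffices to achieve
$\delta'=c\kappa^{-\alpha_p}$ in the full-rank cases and $\delta'=c\kappa^{-\gamma_p}$ in
general.

Let $(m,m'):=(0,1)$ if $p>2$, and $(m,m'):=(1,0)$ if $p<2$. Define
\[
\phi(t):=|m+t|^p+|m-t|^p-2m,\qquad\psi(t):=|m'+t|^p+|m'-t|^p-2m'.
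\]
These functions are even and strictly convex, and they vanish at $0$. On $[0,1/2]$, the
derivative $\phi'(t)$ is comparable to $t^{p_+-1}$, and $\psi'(t)$ is comparable to
$t^{p_--1}$.

\emph{Full column rank.}
Let $(Dt)_i:=t_{i+1}-t_i$ for $i<2n$, and assign this entry to node $i$. Let
$\delta:=c_0n^{-\alpha_p}$ for a small constant $c_0=c_0(p)$. Let $f_i:=\delta$ for
$i\le n$ and $f_i:=0$ for $i>n$. Put
\[
Ft:=(t,-t,Dt,-Dt),\qquad y^\pm:=(\pm f-m\one,\ \mp f-m\one,\ -m'\one,\ -m'\one).
\]
Then $\|t\|_p\le\|Ft\|_p\le6\|t\|_p$ and $F_p^\dagger(y^\pm)=\pm t^*$, where $t^*$ is the
unique minimizer of
\[
\sum_{i=1}^{2n}\phi(t_i-f_i)+\sum_{i=1}^{2n-1}\psi(t_{i+1}-t_i).
\]
Projecting each $t_i$ onto $[0,\delta]$ does not increase this function, so
$t^*_i\in[0,\delta]$. The substitution $t_i\mapsto\delta-t_{2n+1-i}$ leaves it unchanged,
so $t^*_n+t^*_{n+1}=\delta$. Comparison with $t=0$ gives
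$\sum_i|(Dt^*)_i|^{p_-}\le Cn\delta^{p_+}$. By H\"older's inequality,
\[
\sum_i|(Dt^*)_i|\le Cn\,\delta^{p_+/p_-}=Cc_0^{1/\alpha_p}\delta\le\delta/4
\]
if $c_0$ is small enough. Hence $\delta/4\le t_i^*\le\delta$ for all $i$, and we may take
$\delta'=\delta/2$.

\emph{Full row rank.}
Let $B(x^1,x^2,x^3,x^4):=(x^2+x^1,\ x^3-Dx^1,\ x^4+Dx^1)$. This matrix is surjective,
satisfies \eqref{eqn:cond} with constants $1$ and $6$, and has kernel $\ran F$. Therefore
$B^\dagger_p(-By^\pm)=\pm Ft^*-y^\pm$. At a node $i>n$, the first component of this vector
is $m\pm t_i^*$. Again $\delta'=\delta/2$.

\emph{General rank.}
Write vectors in $(\R^{2n})^4$ as $x=(e+\xi,\ e-\xi,\ e'+\zeta,\ e'-\zeta)$. With
$\eta:=\delta^{1-p_-/p_+}\le1$, define
\[
Ax:=\big(F(\zeta+\eta\xi),\ e,\ e'\big).
\]
Each of $e,e',\xi,\zeta$ has norm at most $\|x\|_p$, so $\|A\|\le14$. Replacing
$(\xi,\zeta)$ by $(0,\zeta+\eta\xi)$ shows that $\dist(x,\ker A)\le6\|Ax\|_p$.

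For the right-hand sides $(y^\pm,m\one,m'\one)$, the residual is minimal exactly when
$e=m\one$, $e'=m'\one$, and $\zeta+\eta\xi=\pm t^*$. The solution of least norm thus has
$\xi=\pm\xi^*$, where $\xi_i^*$ minimizes $\phi(\xi_i)+\psi(t_i^*-\eta\xi_i)$. It satisfies
\[
0\le\xi_i^*\le t_i^*/\eta\le\delta^{p_-/p_+}\le\tfrac12,\qquad
\phi'(\xi_i^*)=\eta\,\psi'(t_i^*-\eta\xi_i^*).
\]
Either $\eta\xi_i^*\ge\delta/8$, or $t^*_i-\eta\xi^*_i\ge\delta/8$ and then
$(\xi_i^*)^{p_+-1}\ge c\,\eta\,\delta^{p_--1}$. In both cases,
$\xi_i^*\ge c\,\delta^{p_-/p_+}\ge c\,\kappa^{-\gamma_p}$.
\end{proof}

\section{Application to Optimal Control}\label{sec:control}

The control problem in \cite{STA} is linear-quadratic, has no inequality constraints, and
is assumed to be stabilizable and detectable. Theorem~\ref{thm:convex} gives a spatial
locality result for networks with hard constraints and without such assumptions.

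\subsection{Settings}

Let $(V,d)$ be a finite metric space of subsystems, with states $s_i(t)$ and inputs
$u_i(t)$ of fixed finite dimensions. Write $z=(s,u)$ and consider
\begin{subequations}\label{eqn:ocp}
\begin{align}
\min_z\quad&\mathcal J(z):=\sum_{i\in V}\int_0^T\ell_i(z_i(t))\,dt\\
\text{s.t.}\quad&\dot s_i=\Lambda_is_i+B_iu_i+(\Gamma s)_i+g_i,\label{eqn:dyn}\\
&s_i(0)=\overline s_i,\qquad z_i(t)\in C_i\ \text{ for a.e. }t\in[0,T].\label{eqn:hard}
\end{align}
\end{subequations}
The stage costs $\ell_i$ are finite, nonnegative, and convex. The sets $C_i$ are compact
and convex, and $g_i\in L^p$. The coupling matrix $\Gamma$ is fixed and $\ok$-banded, with
norm at most $b$ on $\ell^p$. Node $i$ holds the data
$\theta_i=(\Lambda_i,B_i,g_i,\overline s_i,C_i,\ell_i)$, and $\Theta$ is the set of all
data for which \eqref{eqn:ocp} is feasible. Trajectories are measured in
$L^p([0,T];\ell^p)$, and $\beta=(\max(p,q)-1)^2$.

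\subsection{Analytical Results}

\begin{theorem}\label{thm:control}
For every $\kappa\ge2\ok$ and $\epsilon>0$, there is a $\kappa$-banded map
$\theta\mapsto z$ on $\Theta$ with the following properties. The plan $z$ satisfies
\eqref{eqn:hard} exactly and \eqref{eqn:dyn} up to an additive disturbance $e$. For every
feasible trajectory $z^\star$ of \eqref{eqn:ocp},
\[
\mathcal J(z)\le\mathcal J(z^\star)+\epsilon\|z^\star\|^p,\qquad
\|e\|\le\frac{16\beta b\ok}{\kappa}
\Big(\|z^\star\|^p+\frac{\mathcal J(z^\star)}{\epsilon}\Big)^{1/p}.
\]
\end{theorem}

The constants do not depend on $T$, on the network, or on the local dynamics. If $\Gamma$
discretizes a first-order spatial differential operator, with $\ok=h$ and $b=O(1/h)$, they
stay bounded as $h\to0$.

\begin{proof}
Let $X_i$ be the $L^p$ space of triples $x_i=(s_i,u_i,w_i)$. Set
$f_{\theta,i}(x_i):=\int_0^T\ell_i(z_i)\,dt$ if $z_i\in C_i$ almost everywhere and
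\[
s_i(t)=\overline s_i+\int_0^t(\Lambda_is_i+B_iu_i+bw_i+g_i)\,dt'
\quad\text{for a.e. }t.
\]
Otherwise, set $f_{\theta,i}(x_i):=\infty$. These conditions define a closed convex set, so
$f_{\theta,i}$ is convex and, by Fatou's lemma, lower semicontinuous.

Put $Ax:=bw-\Gamma s$ and $y:=0$. Then $\|A\|\le2b$, and the disturbance is $e=Ax$. Finite
cost bounds $z$, and $Ax$ then controls $w$, so Assumption~\ref{ass:program} holds with
$2b$ in place of $b$. A feasible $z^\star$ gives the feasible point
$x^\star=(z^\star,\Gamma s^\star/b)$, with $\|x^\star\|\le2\|z^\star\|$.

Let $N:=\lfloor\kappa/(2\ok)\rfloor\ge\kappa/(4\ok)$ and $\delta:=16\beta b\ok/\kappa$.
Theorem~\ref{thm:convex} with $\lambda=\epsilon\delta^{-p}$ gives
\[
\mathcal J(z)+\epsilon\delta^{-p}\|e\|^p\le\mathcal J(z^\star)+\epsilon\|z^\star\|^p .
\]
Both terms on the left are nonnegative, and the two claims follow.
\end{proof}

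\section{Conclusions and Future Work}\label{sec:concl}

Mesh-uniform banded approximation on arbitrary metric spaces does not require a Hilbert
space. Once nonlinear maps are allowed, it holds in $\ell^p$ with UMD blocks, and it
extends to convex programs with hard constraints. Among the exponents $1<p<\infty$,
exponential accuracy for the least-squares inverse occurs only at $p=2$.

Three questions remain open. We do not know whether the UMD property is necessary for the
order $1/N$ in Theorem~\ref{thm:convex}. Theorem~\ref{thm:class} does not decide the
spaces that are not superreflexive and do not contain $\ell^1_n$ uniformly; no lattice is
of this kind. Finally, our maps come from a minimax argument, and it would be useful to
attain the same bounds with an efficient message-passing algorithm.

\end{document}
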